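# The Constrained Covariance under the Best Choice of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained covariance (COCO) is the largest singular value of a kernel covariance operator, and the Hilbert–Schmidt independence criterion (HSIC) is the sum of all its squared singular values. We ask whether the smaller singular values add anything once the kernels are chosen to suit the distribution. For complex kernels bounded by one they add nothing: the suprema of HSIC and COCO² agree for every distribution, and a maximiser of HSIC has a covariance operator of rank at most one. The reason is that the complex Grothendieck inequality holds with constant one when the trace norm is replaced by any Schatten norm of order $p\ge 7/4$. For real kernels, the corresponding identity holds for $p\ge 2.87$ and fails for $p<2$; at $p=2$ we prove it up to a factor $8/7$ in HSIC. For many variables the gap is exponential, and we find its exact growth rate.

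## 1 Introduction

Kernel measures of dependence summarise the covariance operator between two reproducing kernel Hilbert spaces (RKHSs). Gretton et al. [7] study its norm, COCO. They show that fixed kernels can assign an arbitrarily small COCO to clearly dependent variables, and argue that criteria using the whole spectrum, such as the kernel mutual information (KMI), inherit this weakness. A footnote suggests adapting the kernels to the dependence being sought.

For COCO, the most that adaptation can achieve is easy to identify. It is the constrained covariance $\gamma$ over all functions bounded by one, which serves in [7] as an auxiliary quantity in the proof of Theorem 8. A criterion using the whole spectrum might do better, since kernels can capture many directions of dependence at once. We ask whether it does. The question also bears on methods that learn representations by maximising HSIC [11].

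Three earlier bounds are relevant.

- Xu, Liu and Sutherland [16] bound $\sqrt{\mathrm{HSIC}}$ by twice the total variation distance to the product of the marginals. This bound is at least $\gamma$, and can be far larger.
- Grothendieck's inequality bounds the sum of the singular values by $K_G\gamma$, a fact familiar in the theory of mixing sequences [4]. Estimates of $K_G$ have recently improved [8, 15], but $K_G>1$ over both fields.
- The little Grothendieck inequality [13, Section 5] gives $\mathrm{HSIC}\le c\gamma^2$, with $c=\pi/2$ for real scalars and $c=4/\pi$ for complex scalars. This is the best bound we know to follow directly from the literature, and these constants are optimal in the little Grothendieck inequality itself.

In Section 3 we replace $4/\pi$ by the optimal value $1$. In matrix form, we prove that for all complex $a_{ij}$, all unit vectors $u_i,v_j$, and all $p\ge7/4$,

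$$\Big\|\sum_{i,j}a_{ij}\,u_iv_j^\top\Big\|_{S_p}\le\max_{|\xi_i|,|\eta_j|\le1}\Big|\sum_{i,j}a_{ij}\xi_i\eta_j\Big|, \tag{1.1}$$

where $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values. We have not found (1.1) in the literature, even for $p=2$. The proof encodes vectors as Taylor coefficients of bounded analytic functions. That device is classical: see [5], and the Pełczyński–Wojtaszczyk proof of Grothendieck's theorem cited in [13].

Section 4 examines the limits of this result. For real scalars we lower $\pi/2$ to $8/7$, adapting a Fourier argument of Krivine [10]. We do not determine whether the real constant is $1$. We then show that the result fails exponentially as the number of variables grows.

## 2 Definitions and Background

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathsf x,\mathsf y$ take values in measurable spaces $\mathcal X,\mathcal Y$. All functions are measurable. For a finite $\mathbb K$-valued measure $\nu$ on $\mathcal X\times\mathcal Y$, write

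$$\nu(f,g):=\int f(x)g(y)\,d\nu,\qquad \|\nu\|_{\mathbb K}:=\sup_{|f|,|g|\le1}|\nu(f,g)|,$$

where $f,g$ are $\mathbb K$-valued. When $\nu=\mathbf P_{\mathsf x,\mathsf y}-\mathbf P_{\mathsf x}\otimes\mathbf P_{\mathsf y}$, the form $\nu(f,g)$ is the covariance, and we denote its norm by $\gamma_{\mathbb K}$. Thus $\gamma_{\mathbb R}=4\alpha$, where $\alpha$ is Rosenblatt's mixing coefficient [14]. Similarly, $\gamma_{\mathbb C}$ is the supremum of $|\mathrm{cov}(e^{i\xi(\mathsf x)},e^{i\eta(\mathsf y)})|$ over real functions $\xi,\eta$.

**Definition 1 (Spectral criteria).** A kernel $k$ is *admissible* if its RKHS is separable, consists of measurable functions, and $k(x,x)\le1$ for all $x$. Given admissible kernels on $\mathcal X$ and $\mathcal Y$, let $s_1\ge s_2\ge\dots$ be the singular values of the covariance form on the two RKHSs. Following [6, 7],

$$\mathrm{COCO}=s_1,\qquad \mathrm{HSIC}=\sum_js_j^2,\qquad \mathrm{KMI}=-\tfrac12\sum_j\log(1-\kappa^2s_j^2),$$

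where we treat the normalising constant $\kappa$ as fixed. We write $\Gamma_p^{\mathbb K}$ for the supremum of $\|s\|_p$ over admissible $\mathbb K$-valued kernels.

The rank one kernels $f(x)\overline{f(x')}$ and $g(y)\overline{g(y')}$ give the single singular value $|\nu(f,g)|$. Hence

$$\Gamma_p^{\mathbb K}\ge\Gamma_\infty^{\mathbb K}=\gamma_{\mathbb K}. \tag{2.1}$$

For upper bounds we use only the following property of singular values.

**Definition 2 (Attainable vector).** A vector $c\in[0,\infty)^d$ is *attainable* for $\nu$ over $\mathbb K$ if there are $\mathbb K$-valued functions satisfying

$$\sum_j|f_j|^2\le1,\qquad \sum_j|g_j|^2\le1,\qquad \nu(f_j,g_j)=c_j .$$

Every initial segment $(s_1,\dots,s_d)$ is attainable. Indeed, the singular functions are orthonormal in their RKHSs, so Bessel's inequality gives $\sum_j|f_j(x)|^2\le k(x,x)$. We allow arbitrary measures $\nu$ because this permits induction on $d$.

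**Lemma 3 (Reduction to pairs).** *If $c$ is attainable for $\nu$, there is a measure $\nu'$ such that $(c_2,\dots,c_d)$ is attainable for $\nu'$, and $(c_1,\theta\|\nu'\|_{\mathbb K})$ is attainable for $\nu$ whenever $0\le\theta<1$. Consequently, if $\|c\|_p\le\|\nu\|_{\mathbb K}$ holds for all $\nu$ and all attainable pairs, then it holds for all attainable vectors.*

*Proof.* Put $r=(1-|f_1|^2)^{1/2}$, $r'=(1-|g_1|^2)^{1/2}$, and $d\nu'=r(x)r'(y)\,d\nu$. The functions $f_j/r$ and $g_j/r'$ for $j\ge2$, with $0/0=0$, prove the first assertion. For the second, choose $|f|,|g|\le1$ with $\nu'(f,g)=\theta\|\nu'\|_{\mathbb K}$, and use $(f_1,rf)$ and $(g_1,r'g)$. Induction on $d$ and the limit $\theta\to1$ then give

$$\|c\|_p^p\le c_1^p+\|\nu'\|_{\mathbb K}^p\le\|\nu\|_{\mathbb K}^p.\qquad\square$$

Two published results are needed, both only in Section 4.1. The first passes from matrices to measures by approximation with simple functions.

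**Theorem 4 (Krivine [10]).** *Let $\nu$ and $f_1,\dots,f_d,g_1,\dots,g_d$ be real, with $\sum_jf_j^2\le1$ and $\sum_jg_j^2\le1$. Then $|\sum_j\nu(f_j,g_j)|\le1.783\,\|\nu\|_{\mathbb R}$. For $d=2$ the constant may be replaced by $\sqrt2$.*

Taking real parts, the case $d=2$ gives $\gamma_{\mathbb R}\le\gamma_{\mathbb C}\le\sqrt2\,\gamma_{\mathbb R}$.

**Theorem 5 (Perimeter of an ellipse [1]).** *For $w_1,w_2\ge0$ and $q=\log2/\log(\pi/2)$,*

$$\int_0^{\pi/2}\big(w_1^2\cos^2\lambda+w_2^2\sin^2\lambda\big)^{1/2}d\lambda\le(w_1^q+w_2^q)^{1/q}.$$

## 3 A Grothendieck Inequality with Constant One

The main result is Theorem 8. By Lemma 3 it suffices to understand attainable pairs, for which we use the following inequality.

**Lemma 6 (Two Taylor coefficients).** *Let $a,b$ be complex functions on $\mathcal X$, and $a',b'$ complex functions on $\mathcal Y$, with $|b|\le1-|a|^2$ and $|b'|\le1-|a'|^2$. Then*

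$$|\nu(a,b')|+|\nu(b,a')|\le\|\nu\|_{\mathbb C}.$$

*Proof.* Put $m=b/(1-|a|^2)$, with $m=0$ where $|a|=1$, so that $|m|\le1$. For each $x$, the function

$$F_z(x)=\frac{a(x)+m(x)z}{1+\overline{a(x)}\,m(x)z}=a(x)+b(x)z+O(z^2)$$

is analytic near the closed unit disc and bounded by one on it. Construct $G_z(y)$ from $a',b'$ in the same way. Extracting the coefficient of $z$ in the product gives

$$a(x)b'(y)+b(x)a'(y)=\frac1{2\pi}\int_0^{2\pi}F_{e^{i\omega}}(x)\,G_{e^{i\omega}}(y)\,e^{-i\omega}\,d\omega .$$

By Fubini's theorem, $|\nu(a,b')+\nu(b,a')|\le\|\nu\|_{\mathbb C}$. Multiplying $b$ by a suitable constant of modulus one aligns the two terms. □

**Lemma 7 (Attainable complex pairs).** *Let $\|\nu\|_{\mathbb C}=1$, and let $(s,t)$ be attainable over $\mathbb C$, with $s\ge t$. Then*

$$s^2+\tfrac43t^2\le1\qquad\text{and}\qquad s\le1-(2t/3)^{3/2}. \tag{3.1}$$

*In particular, $s^{7/4}+t^{7/4}\le1$.*

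*Proof.* Let $f_1,f_2,g_1,g_2$ attain the pair. We may assume $s>0$. For $\psi\in[0,\pi/2]$,

$$1-|f_1|^2\cos^2\psi\ge\sin^2\psi+|f_2|^2\cos^2\psi\ge|f_2|\sin2\psi .$$

Thus for $\psi,\chi\in[0,\pi/2]$, Lemma 6 applies to

$$a=f_1\cos\psi,\quad b=f_2\sin2\psi,\quad a'=g_2\cos\chi,\quad b'=g_1\sin2\chi,$$

and yields

$$2\cos\psi\cos\chi\,(s\sin\chi+t\sin\psi)\le1. \tag{3.2}$$

By continuity, we can write $s^2=\lambda u(1+u)$ and $t^2=\lambda v(1+v)$, where $\lambda>0$, $u\in[\frac12,1]$ and $v=1-u$. Choose $\tan^2\chi=u$ and $\tan^2\psi=v$. Then $s\sin\chi+t\sin\psi=\sqrt\lambda$, and squaring (3.2) gives

$$1\ge\frac{4\lambda}{2+uv}\ge\lambda(2-uv)=s^2+t^2+\lambda uv .$$

Since $u\ge\frac12\ge(1+v)/3$, the last term is at least $t^2/3$. This proves the first inequality.

For the second, put $\delta=1-s\ge0$. Suppose $|h|\le|f_2|^2$ and $|h'|\le|g_2|$. As $|g_1|\le1-|g_2|^2/2$, Lemma 6 applies to $a=f_1$, $b=h$, $a'=h'/\sqrt2$, $b'=g_1$, and gives

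$$|\nu(h,h')|\le\sqrt2\,\delta. \tag{3.3}$$

By symmetry, (3.3) also holds when $|h|\le|f_2|$ and $|h'|\le|g_2|^2$.

Given $\tau>0$, split $f_2=f^++f^-$, where $f^+=f_2\min(1,|f_2|/\tau)$. Then

$$|f^+|\le|f_2|^2/\tau,\qquad|f^-|\le\min(|f_2|,\tau/4).$$

Split $g_2$ in the same way. Applying (3.3) to the first two terms below, and $\|\nu\|_{\mathbb C}=1$ to the third,

$$t=\nu(f^+,g_2)+\nu(f^-,g^+)+\nu(f^-,g^-)\le\frac{2\sqrt2\,\delta}{\tau}+\frac{\tau^2}{16}.$$

Taking $\tau=2\sqrt2\,\delta^{1/3}$, or $\tau\to0$ if $\delta=0$, we obtain $t\le\frac32\delta^{2/3}$. This is the second inequality. The final assertion follows from (3.1) by the calculation in Appendix A.1. □

**Theorem 8 (COCO and HSIC have the same supremum).** *Every vector $c$ attainable for $\nu$ over $\mathbb C$ satisfies $\|c\|_{7/4}\le\|\nu\|_{\mathbb C}$. Hence (1.1) holds, and for every distribution,*

$$\Gamma_p^{\mathbb C}=\gamma_{\mathbb C}\qquad\text{for all }p\ge7/4 .$$

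*In particular, $\sup\mathrm{HSIC}=\sup\mathrm{COCO}^2=\gamma_{\mathbb C}^2$, the suprema being over admissible complex kernels.*

*Proof.* The case $\|\nu\|_{\mathbb C}=0$ is trivial. Otherwise, Lemma 7 proves the first assertion for pairs, after scaling and reordering, and Lemma 3 extends it to all vectors. Apply it to $(s_1,\dots,s_d)$, let $d\to\infty$, and combine $\|s\|_p\le\|s\|_{7/4}$ with (2.1).

For (1.1), take $\nu=(a_{ij})$. The coordinates of $u_i$ and $v_j$ in singular bases of $\sum a_{ij}u_iv_j^\top$ show that its singular values are attainable. □

**Corollary 9 (Collapse of the spectrum).** *If admissible kernels achieve $\mathrm{HSIC}\ge(1-\epsilon)\gamma_{\mathbb C}^2$, where $0\le\epsilon\le1$, then*

$$\sum_{j\ge2}s_j^{7/4}\le7\epsilon\,\gamma_{\mathbb C}^{7/4}.$$

*Moreover, if $\kappa\gamma_{\mathbb C}<1$, the supremum of the KMI over admissible complex kernels is $-\frac12\log(1-\kappa^2\gamma_{\mathbb C}^2)$.*

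*Proof.* Theorem 8 gives $\mathrm{HSIC}\le s_1^{1/4}\gamma_{\mathbb C}^{7/4}$. Hence $s_1^{7/4}\ge(1-\epsilon)^7\gamma_{\mathbb C}^{7/4}\ge(1-7\epsilon)\gamma_{\mathbb C}^{7/4}$, and a second use of Theorem 8 bounds the remaining terms. For the KMI, use $\prod_j(1-\kappa^2s_j^2)\ge1-\kappa^2\,\mathrm{HSIC}$ for the upper bound, and rank one kernels for the lower bound. □

These results apply to empirical distributions, and so to the plug-in statistics on any sample. They concern the size of the criteria; the power of a test also depends on their variance [16].

On compact metric spaces, the suprema in Theorem 8 are unchanged if we require universal kernels, as in [7]. To see this, approximate $f$ by a continuous function bounded by one, and use $(1-\epsilon)f(x)\overline{f(x')}+\epsilon k_0(x,x')$ with $k_0$ admissible and universal.

Some dependence remains faint under every choice of kernels. For an odd prime $N$, let

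$$\mathbf P(x,y)=N^{-2}\Big(1+\Big(\frac{x-y}{N}\Big)\Big)$$

on $\mathbb Z_N^2$, where the inner bracket is the Legendre symbol. The marginals are uniform, and the mutual information is $(1-1/N)\log2$. The circulant matrix of Legendre symbols has norm $\sqrt N$, so $\gamma_{\mathbb C}\le N^{-1/2}$. Thus $\mathrm{HSIC}\le1/N$ for all admissible kernels simultaneously.

## 4 Limitations of the Identity

### 4.1 Real kernels

The bound $\mathrm{HSIC}\le\gamma_{\mathbb C}^2$ applies to real kernels too. The supremum of COCO over real kernels, however, is $\gamma_{\mathbb R}$, which can be smaller than $\gamma_{\mathbb C}$. We again begin with pairs. Put

$$p_0=\frac{\log2}{\log(4/\pi)}<2.87 .$$

**Lemma 10 (Attainable real pairs).** *If $\|\nu\|_{\mathbb R}=1$ and $(s,t)$ is attainable over $\mathbb R$, then $s^{p_0}+t^{p_0}\le1$ and $s^2+t^2\le1.063$.*

The proof is in Appendix A.2.

**Theorem 11 (Best real kernels).** *The following hold for admissible real kernels.*

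1. *For every distribution and every $p\ge p_0$, $\Gamma_p^{\mathbb R}=\gamma_{\mathbb R}$.*
2. *For every distribution, $\gamma_{\mathbb R}^2\le\sup\mathrm{HSIC}\le\frac87\gamma_{\mathbb R}^2$.*
3. *Always $\mathrm{HSIC}\le\gamma_{\mathbb R}^2+\frac12\sum_j(s_{2j-1}-s_{2j})^2$. Thus $\mathrm{HSIC}\le\gamma_{\mathbb R}^2$ if all nonzero singular values have even multiplicity.*
4. *There is a distribution with $\Gamma_p^{\mathbb R}>\gamma_{\mathbb R}$ for every $p<2$.*

*Proof.* Part 1 follows from Lemmas 3 and 10, together with (2.1).

For part 2, we prove by induction on $d$ that attainable vectors satisfy $\|c\|_2^2\le\frac87\|\nu\|_{\mathbb R}^2$. The case $d=1$ is clear. Scale so that $\|\nu\|_{\mathbb R}=1$, and let $c_1$ be the largest entry. If $c_1\ge0.712$, then Lemma 3, Lemma 10 and the induction hypothesis give

$$\|c\|_2^2\le c_1^2+\tfrac87\|\nu'\|_{\mathbb R}^2\le c_1^2+\tfrac87(1.063-c_1^2)=\tfrac17(8.504-c_1^2)<\tfrac87 .$$

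Otherwise all entries are at most $0.712$, and their sum is at most $1.783$ by Theorem 4. By convexity,

$$\|c\|_2^2\le2(0.712)^2+(0.359)^2=1.142769<\tfrac87 .$$

For part 3, combine the real singular functions into $f_{2j-1}+if_{2j}$ and $g_{2j-1}-ig_{2j}$. This shows that the numbers $s_{2j-1}+s_{2j}$ form an attainable vector over $\mathbb C$. Theorems 8 and 4 then give

$$\sum_j(s_{2j-1}+s_{2j})^2\le\gamma_{\mathbb C}^2\le2\gamma_{\mathbb R}^2,$$

which rearranges to the claim.

For part 4 we use the standard extremal configuration for Theorem 4 with $d=2$. Let $\mathsf x$ be uniform on $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and let $\mathsf y=\mathsf x\pm\frac\pi4$ modulo $2\pi$, with an independent fair sign. The covariance of $f$ and $g$ has the form $\frac14[\xi_1(\eta_1+\eta_2)+\xi_2(\eta_1-\eta_2)]$, where $\xi_i,\eta_j$ are half the differences of $f,g$ at antipodal points. Hence $\gamma_{\mathbb R}=\frac12$. The kernels $\cos(x-x')$ and $\cos(y-y')$ give $s_1=s_2=1/(2\sqrt2)$, so $\|s\|_p=2^{1/p-1/2}\gamma_{\mathbb R}$. □

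The two fields therefore behave differently: the identity holds at $p=7/4$ over $\mathbb C$, but at no $p<2$ over $\mathbb R$. We conjecture that it holds over $\mathbb R$ at $p=2$. By Lemma 3, it would suffice to replace $1.063$ by $1$ in Lemma 10, a statement that contains Krivine's theorem for $d=2$.

### 4.2 More than two variables

For $M\ge2$ variables, let $\nu$ be the joint law minus the product of the marginals. Define $\gamma_{\mathbb K}$ as the supremum of $|\nu(f_1,\dots,f_M)|$ over $\mathbb K$-valued functions bounded by one. The extension of HSIC in [12] is

$$\mathrm{dHSIC}=\Big\|\int\phi_1(x_1)\otimes\dots\otimes\phi_M(x_M)\,d\nu\Big\|^2,$$

where the $\phi_m$ are the feature maps of admissible kernels. Let $R_M^{\mathbb K}$ be the supremum of $\mathrm{dHSIC}/\gamma_{\mathbb K}^2$ over such kernels and over all dependent distributions. We have shown that $R_2^{\mathbb C}=1$ and $R_2^{\mathbb R}\le8/7$.

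**Theorem 12 (Exponential gain for many variables).** *As $M\to\infty$,*

$$(R_M^{\mathbb R})^{1/M}\to\pi/2,\qquad(R_M^{\mathbb C})^{1/M}\to4/\pi .$$

The upper bound is an iterated little Grothendieck inequality; compare [2]. The lower bound combines Grothendieck's example on the sphere [13, Section 5] with the random sign forms of Kahane, Salem and Zygmund [9]. Random tensors play a related role in [3].

*Proof.* Let $\mathsf g$ be a standard Gaussian vector in $\mathbb K^d$, and put $c=(\mathbf E|\mathsf g_1|)^{-2}$. This equals $\pi/2$ or $4/\pi$ according to the field.

For the upper bound, we may truncate the feature maps to $\mathbb K^d$. Take independent copies $\mathsf g^1,\dots,\mathsf g^M$ of $\mathsf g$, and set

$$f_m(x)=\|\phi_m(x)\|\operatorname{sgn}\langle\phi_m(x),\mathsf g^m\rangle,$$

where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. Rotation invariance gives $\mathbf E[f_m(x)\,\mathsf g^m]=c^{-1/2}\phi_m(x)$. The random variable $\mathsf z=\nu(f_1,\dots,f_M)$ satisfies $|\mathsf z|\le\gamma_{\mathbb K}$, and the products $\mathsf g^1_{j_1}\cdots\mathsf g^M_{j_M}$ are orthonormal. By Bessel's inequality,

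$$c^{-M}\,\mathrm{dHSIC}=\sum_{j_1,\dots,j_M}\big|\mathbf E[\mathsf z\,\mathsf g^1_{j_1}\cdots\mathsf g^M_{j_M}]\big|^2\le\gamma_{\mathbb K}^2 .$$

For the lower bound, fix $d$, and let $\sigma$ be the uniform law on the unit sphere $S$ of $\mathbb K^d$. By Appendix A.3, there are signs $\varepsilon_j$, indexed by $j\in\{1,\dots,d\}^M$, for which

$$W(x)=\sum_j\varepsilon_j\prod_{m=1}^M\overline{x_{m,j_m}}\quad\text{satisfies}\quad L^2:=\max_{S^M}|W|^2\le32\big(dM\log(1+4M)+1\big). \tag{4.1}$$

Give the variables the density $1+\operatorname{Re}W/L$ with respect to $\sigma^{\otimes M}$. The marginals equal $\sigma$, so $\nu$ has density $\operatorname{Re}W/L$.

With $\phi_m(x)=x$, each of the $d^M$ entries of the tensor defining dHSIC has modulus at least $d^{-M}/(2L)$. Hence $\mathrm{dHSIC}\ge d^{-M}/(4L^2)$. On the other hand, if $|f|\le1$, the vectors $\int f(x)\,x\,d\sigma$ and $\int f(x)\,\bar x\,d\sigma$ have norm at most

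$$\mu_d:=\int|x_1|\,d\sigma=\mathbf E|\mathsf g_1|\big/\mathbf E\|\mathsf g\| .$$

Multilinearity gives $\gamma_{\mathbb K}\le\mu_d^M$, and so $R_M^{\mathbb K}\ge(d\mu_d^2)^{-M}/(4L^2)$. By (4.1), the lower limit of $(R_M^{\mathbb K})^{1/M}$ is at least $(d\mu_d^2)^{-1}$, which tends to $c$ as $d\to\infty$. □

## A Proofs

### A.1 The exponent 7/4

We show that (3.1) implies $s^{7/4}+t^{7/4}\le1$.

If $t\ge0.55$, then $s^2+t^2\le1-t^2/3<0.9$. The power mean inequality gives

$$(s^{7/4}+t^{7/4})^8\le2(s^2+t^2)^7<2(0.9)^7<1 .$$

If $t\le0.55$, put $x=(2t/3)^{3/2}$, so that $x<0.225$. On $[0,0.225]$ we have $(1-x)^{7/4}\le1-1.59x$. Indeed, the left side is convex, the two sides agree at zero, and $0.775^{7/4}<0.641<1-1.59\cdot0.225$. Therefore

$$1-s^{7/4}\ge1.59\,(2/3)^{3/2}\,t^{3/2}\ge0.865\,t^{3/2}\ge t^{7/4},$$

where the last step uses $0.55^{1/4}<0.862$. □

### A.2 Attainable real pairs

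We prove Lemma 10. By approximation, we may assume that the attaining functions take finitely many values. Put $e(a)=(\cos a,\sin a)^\top$, and write

$$(f_1,f_2)^\top=r(x)\,e(a(x)),\qquad(g_1,g_2)^\top=r'(y)\,e(b(y)),\qquad 0\le r,r'\le1 .$$

For a function $H$ of two angles, let $I(H)=\int r(x)r'(y)H(a(x),b(y))\,d\nu$. Then

$$|I(F\otimes G)|\le\|F\|_\infty\|G\|_\infty. \tag{A.1}$$

Let $D=\operatorname{diag}(w_1,w_2)$ with $w_1,w_2>0$, and put $C(a,b)=\langle e(a),De(b)\rangle$. Thus $I(C)=w_1s+w_2t$. Throughout, $\lambda$ is uniform on $[0,2\pi]$.

For the first bound, use the identity

$$C(a,b)=\tfrac\pi2\,\mathbf E_\lambda\big[\langle e(a),De(\lambda)\rangle\operatorname{sgn}\cos(b-\lambda)\big].$$

By (A.1) and Theorem 5, $w_1s+w_2t\le\frac\pi2\mathbf E_\lambda\|De(\lambda)\|\le\|w\|_q$. The exponent conjugate to $q$ is $p_0$, so $s^{p_0}+t^{p_0}\le1$.

For the second bound, assume $w_1^2+w_2^2=1$. We first show that for each $b$ there are weights $d_1,d_2>0$ with sum one, and angles $\beta_1,\beta_2$, such that

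$$De(b)=\sum_{i=1}^2d_i\,e(\beta_i),\qquad\sum_{i=1}^2d_i\,e(\beta_i)e(\beta_i)^\top=D^2. \tag{A.2}$$

Consider the orthonormal frame $e_1=e(\omega)$, $e_2=e(\omega+\frac\pi2)$, and put $n_i=\|De_i\|$. Since $n_1^2+n_2^2=1$, the vector $n_1e_1+n_2e_2$ is a unit vector. Its angle is $\omega+\arctan(n_2/n_1)$, which by continuity equals $b$ for some $\omega$. For this $\omega$, the choices $d_i=n_i^2$ and $e(\beta_i)=De_i/n_i$ satisfy (A.2).

Next, let $\varphi(\lambda)=2\cos\lambda\,|\cos\lambda|$, and define

$$h(\theta)=\mathbf E_\lambda\big[\operatorname{sgn}\cos(\theta-\lambda)\,\varphi(\lambda)\big],\qquad H(a,b)=\sum_id_i\,h(a-\beta_i).$$

Then $H(a,b)=\mathbf E_\lambda[\operatorname{sgn}\cos(a-\lambda)\,G_\lambda(b)]$, where $G_\lambda(b)=\sum_id_i\varphi(\lambda-\beta_i)$. The second identity in (A.2) gives $|G_\lambda(b)|\le2\|De(\lambda)\|^2$. This bound does not depend on $b$ and has mean one, so $|I(H)|\le1$ by (A.1).

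For odd $k=2j+1$, the coefficients of $\cos k\lambda$ in $\operatorname{sgn}\cos\lambda$ and in $\varphi(\lambda)$ are respectively

$$\frac{4(-1)^j}{\pi k}\qquad\text{and}\qquad\frac{16(-1)^j}{\pi k(4-k^2)},$$

and all other Fourier coefficients vanish. Hence $h(\theta)=\sum_{k\text{ odd}}\frac{32\cos k\theta}{\pi^2k^2(4-k^2)}$, or equivalently,

$$\cos\theta=\rho\,h(\theta)+\sum_{k=3,5,\dots}\rho_k\cos k\theta,\qquad\rho=\frac{3\pi^2}{32},\quad\rho_k=\frac3{k^2(k^2-4)}>0 .$$

Since $h(0)=1$, we have $\sum_k\rho_k=1-\rho$. The first identity in (A.2) now yields

$$C(a,b)=\sum_id_i\cos(a-\beta_i)=\rho H(a,b)+\sum_k\rho_k\Big\langle e(ka),\sum_id_i\,e(k\beta_i)\Big\rangle .$$

Each inner product pairs two vectors in the unit disc, so Theorem 4 bounds its image under $I$ by $\sqrt2$. Thus

$$w_1s+w_2t\le\rho+(1-\rho)\sqrt2<1.031 .$$

Taking the supremum over $w$ gives $s^2+t^2\le1.031^2<1.063$. □

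### A.3 A form with random signs

We prove (4.1). The sphere $S$ has a $1/(2M)$-net $T$ with at most $(1+4M)^{2d}$ points. Replacing the arguments of $W$ by net points one at a time gives $L\le\max_{T^M}|W|+L/2$, so $L\le2\max_{T^M}|W|$.

Choose the signs independently and uniformly. At a fixed $x\in S^M$, their coefficients in $W(x)$ have squared moduli summing to one. Hoeffding's inequality, applied to the real and imaginary parts, gives $\mathbf P(|W(x)|\ge\tau)\le4e^{-\tau^2/4}$. For $\tau^2=8dM\log(1+4M)+8$, the union bound over $T^M$ is at most $4e^{-2}<1$. Some choice of signs therefore has $L^2\le4\tau^2$. □
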